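\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=1.03in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}

\renewcommand{\Pr}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\ene}{\mathcal{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\kl}{kl}

\title{Nearly Instance-Optimal \emph{Stopping Time} Convergence Rates\\
for Stochastic First-order Methods}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Known stopping time rates for the iterates of stochastic first-order methods are worst-case rates over a function class to which the method has been tuned. We determine the stopping time rate of each individual smooth convex function, up to logarithmic factors in the iteration count, and give one momentum method that attains all these rates. Let $\omega_f(s)$ be the largest optimality gap of a point near the start whose gradient has norm at most $s$, and let $\sigma$ be the noise level. We prove: 1.~In any dimension and at any stopping time $\tau$, the point at which the method is querying has error at most $\omega_f(\widetilde O(\sigma/\sqrt\tau))$, plus a lower-order term. The method is told nothing about the growth of $f$ or the distance to a minimizer. 2.~No procedure with $k$ gradients beats $\omega_f(\sigma/\sqrt k)$, up to constants, on both $f$ and one alternative. The logarithmic factor in our bound is also necessary, up to $\sqrt{\log\log\tau}$. 3.~Every method with predetermined step sizes, momentum and weight decay misses these rates by a power of $\tau$. The main tool is a Lyapunov function that decreases along the sample path.
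\end{abstract}

\section{Introduction}

A stochastic algorithm is usually stopped by someone who has been watching it, so its iteration count is a stopping time $\tau$. Feng, Jiang, Wang and Ying \cite{feng} asked how accurate the current iterate is at such a time, and whether the rate $\tau^{-1/2}\log\tau$ can be reached or beaten. Their paper and its successors \cite{chen,li,pham} answer this question for the hardest function in a class. Most objectives are much easier than the hardest one, and the user rarely knows by how much. We answer the question function by function.

\subsection{The Instance-wise Perspective}

Throughout, a \emph{method} generates points $x_1=x_0,x_2,x_3,\dots$ in $\R^d$. It calls a stochastic gradient oracle with noise level $\sigma$ once at each $x_k$, and nowhere else. As in \cite{feng,li}, guarantees concern these points themselves. By \cite[Lemma 3]{feng}, a bound holds with probability $1-\beta$ at every stopping time exactly when it holds for all $k$ on one event of probability $1-\beta$. A method therefore cannot afford a single bad query. In particular, it cannot try a step size to see whether it is too large.

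Let $f$ be convex, with minimum $f^*$ and nonempty set of minimizers $X^*$, and let $D=\dist(x_0,X^*)$. We measure the difficulty of $f$ by the nondecreasing function
\begin{align}\label{eq:modulus}
\omega_f(s)=\max\big\{f(x)-f^*:\ \|x-x_0\|\le 2D,\ \dist(0,\partial f(x))\le s\big\}.
\end{align}
With $k$ noisy gradients, a slope below $\sigma/\sqrt k$ cannot be told from zero. Thus $\omega_f(\sigma/\sqrt k)$ is the largest error of a point that still looks like a minimizer. This is a function-value version of the local modulus of Zhu, Chatterjee, Duchi and Lafferty \cite{zhu}.

\subsection{State-of-the-Art Results and Limitations}

For smooth convex objectives and sub-Gaussian noise, the stochastic gradient descent with momentum (SGDM) of \cite{feng} has stopping time rate $\tau^{-1/2}\log^{(1+\varepsilon)/2}\tau$. Li, Chen and Wang \cite{li} settled the case of plain SGD with deterministic step sizes. For eventually nondecreasing $h(k)=o(\sqrt k)$, the rate $h(\tau)/\sqrt\tau$ is attainable if and only if
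\begin{align}\label{eq:frontier}
\sum_{j\ge1}h(2^j)^{-2}<\infty .
\end{align}
For $\mu$-strongly convex objectives, SGD with step sizes of order $1/(\mu k)$ has the optimal rate $\tau^{-1}\log\log\tau$ \cite{chen,pham}. These results share one limitation.

\begin{itemize}
\item \textbf{The Instance Gap}: The exponent of $\tau$ is fixed by a schedule chosen before the run. The fast schedule needs $\mu$, and the robust schedule stays slow on easy functions. Averaging and restart schemes do adapt \cite{polyak,juditsky,carmon22}, but their fast rates hold for a separately reported point and not for the iterates.
\end{itemize}

This leads to the question that we study.
\begin{quote}
\textbf{(Q)} \emph{What is the best stopping time rate for a given convex function? Can one method attain it for all functions at once?}
\end{quote}

\subsection{Our results}

Up to logarithms, the rate is $\omega_f(\sigma/\sqrt\tau)$, and one method suffices. Table \ref{tab} compares this with earlier work. Our assumptions, stated in Section \ref{sec:main}, cover the setting of \cite{feng} and also nonsmooth Lipschitz objectives.

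\begin{theorem}\label{thm:main}
Let Assumptions \ref{as:f} and \ref{as:noise} hold. Fix $\beta\in(0,\frac12)$ and an integer $A\ge1$, and put
\begin{align*}
\varepsilon_k=C\sqrt{\frac{A\log(ek)}{k}\,\log\frac{A\log(ek)}{\beta}},
\qquad
\kappa=1+\frac{L(f(x_0)-f^*)}{\sigma^2},
\end{align*}
where $C$ is an absolute constant. Algorithm \ref{alg}, whose only inputs are $x_0,L,\sigma,\beta,A$, satisfies
\begin{align}\label{eq:main}
\Pr\left(f(x_k)-f^*\le\omega_f(\sigma\varepsilon_k)
+\frac{\kappa\sigma^2}{L}\min\{1,\kappa\varepsilon_k\}^A
\ \text{ for all }k\in\N_+\right)\ge1-\beta .
\end{align}
In particular, the bound holds with probability at least $1-\beta$ at $k=\tau$, for any stopping time $\tau$.
\end{theorem}

The second term in \eqref{eq:main} is $\widetilde O(k^{-A/2})$, and the user chooses $A$. The first term gives the following rates for one and the same algorithm.

\begin{proposition}\label{prop}
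\begin{enumerate}
\item[(i)] Every convex $f$ has $\omega_f(s)\le3Ds$.
\item[(ii)] Suppose that $f(x)-f^*\ge\mu\dist(x,X^*)^q$ whenever $\|x-x_0\|\le2D$. If $q>1$, then $\omega_f(s)\le(s^q/\mu)^{1/(q-1)}$. If $q=1$, then $\omega_f(s)=0$ for $s<\mu$.
\item[(iii)] If $f$ is real-analytic or semialgebraic and $A\ge2$, the bound in \eqref{eq:main} is $O(k^{-1/2-c})$ for some $c>0$ that depends on $f$ and $x_0$.
\item[(iv)] If $f$ is $L$-smooth, $x_0\notin X^*$ and $A=3$, the bound in \eqref{eq:main} is $(1+o(1))\,\omega_f(\sigma\varepsilon_k)$.
\end{enumerate}
\end{proposition}

\begin{table}[t]
\centering
\renewcommand{\arraystretch}{1.35}
\caption{Stopping time rates for $f(x_\tau)-f^*$ at a fixed confidence level. The last four rows describe one algorithm. The last row requires $A\ge q/(q-1)$.}
\label{tab}
\begin{tabular}{|c|c|c|c|}
\hline
 & Objective & Convergence rate & Uses $\mu$ or $q$\\ \hline
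SGDM \cite{feng} & Smooth convex & $\tau^{-1/2}\log^{(1+\varepsilon)/2}\tau$ & No\\ \hline
SGD \cite{li} & Smooth convex & $\tau^{-1/2}h(\tau)$, $h$ as in \eqref{eq:frontier} & No\\ \hline
SGD \cite{chen} & Smooth, strongly convex & $\tau^{-1}\log\log\tau$ & Yes\\ \hline
\textbf{This work} & Any convex $f$ & $\omega_f\big(O(\sqrt{\log\tau\log\log\tau/\tau})\big)$ & No\\ \cline{2-4}
 & Worst case & $\tau^{-1/2}\sqrt{\log\tau\log\log\tau}$ & No\\ \cline{2-4}
 & Quadratic growth & $\tau^{-1}\log\tau\log\log\tau$ & No\\ \cline{2-4}
 & Growth of order $q>1$ & $\widetilde O(\tau^{-q/(2q-2)})$ & No\\ \hline
\end{tabular}
\end{table}

Three lower bounds accompany Theorem \ref{thm:main}. The first shows that $\omega_f$ is the right benchmark for each $f$. It applies even to procedures that know $k$, query anywhere, and need to handle only two objectives.

\begin{theorem}\label{thm:instance}
Let $f$ be convex and $L$-smooth with a minimizer, and let $k\in\N_+$. There are a convex $3L$-smooth function $\tilde f$ with a minimizer within distance $2D$ of $x_0$, and i.i.d.\ Gaussian noise satisfying Assumption \ref{as:noise}, with the following property. For any procedure that returns a point $\hat x$ after $k$ oracle calls, one of the two objectives $F\in\{f,\tilde f\}$ satisfies
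\begin{align*}
\Pr\left(F(\hat x)-\min F\ge\frac14\,\omega_f\Big(\frac{\sigma}{4\sqrt k}\Big)\right)\ge\frac14 .
\end{align*}
\end{theorem}

The second shows that the product $\log k\cdot\log\frac1\beta$ in $\varepsilon_k$ is necessary.

\begin{theorem}\label{thm:log}
Let $d=1$, $\beta\le0.1$, $n\ge2^{24}$ and $h>0$, and let the noise be i.i.d.\ $\mathcal N(0,\sigma^2/4)$. Suppose that a method, possibly adaptive and randomized, satisfies
\begin{align}\label{eq:weak}
\Pr\left(f(x_k)-f^*\le\frac{h\,\sigma\,(D+\sigma/L)}{\sqrt k}\ \text{ for all }k\le n\right)\ge1-\beta
\end{align}
for every convex $L$-smooth $f$ with a minimizer and $\kappa\le2$. Then
$h\ge\frac1{200}\min\big\{n^{1/4},\sqrt{\log n\cdot\log(1/\beta)}\big\}$.
\end{theorem}

\begin{remark}
By Proposition \ref{prop}(i), Theorem \ref{thm:main} implies \eqref{eq:weak} with $h=4\sqrt n\,\varepsilon_n$. For fixed $A$, the two bounds agree up to a constant when $\beta\le1/\log n$ and $\log n\cdot\log(1/\beta)\le\sqrt n$. For fixed $\beta$ and $n\to\infty$, they differ by a factor of order $\sqrt{\log\log n}$, which we do not close.
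\end{remark}

The third concerns \emph{linear methods}, which have the form
\begin{align}\label{eq:linear}
x_k=x_0-\sum_{t<k}w_{k,t}\,g(x_t,\xi_t)
\end{align}
with arbitrary deterministic real weights. They include the methods of \cite{feng,li,chen}, and heavy ball and Nesterov momentum under any schedule, with or without weight decay toward $x_0$.

\begin{theorem}\label{thm:linear}
Let $d=1$, $\sigma=2$, $\beta\le0.1$, $K>0$, $a>0$ and $b>\frac23$. Suppose that a linear method satisfies
\begin{align*}
\Pr\left(f(x_k)-f^*\le Kk^{-a}\ \text{ for all }k\in\N_+\right)\ge1-\beta
\end{align*}
for every convex $1$-smooth $f$ with $D\le1$ and all noise obeying Assumption \ref{as:noise}. Suppose also that $a$ can be replaced by $b$ whenever $f-f^*\ge\frac12\dist(\cdot,X^*)^2$. Then $2a+3b\le3$.
\end{theorem}

Hence a linear method with worst-case rate $\widetilde O(\tau^{-1/2})$ cannot beat the exponent $2/3$ under quadratic growth. One with rate $\widetilde O(\tau^{-1})$ under quadratic growth has no polynomial worst-case rate at all. Algorithm \ref{alg} has both rates.

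The upper bound rests on a deterministic lemma. It says that a walk steered by an online learner can hardly go uphill, and that an observable score $Z$ reveals either a definite descent or near-stationarity.

\begin{lemma}\label{lem:key}
Let $\phi:\R^d\to\R$ be convex and let $r,\nu>0$. For $t=1,\dots,m$, let $y_t=y_{t-1}+rv_t$ with $\|v_t\|\le1$, and let $G_t=p_t+\theta_t$ with $p_t\in\partial\phi(y_t)$. Suppose that every interval $I\subseteq\{1,\dots,m\}$ satisfies the following:
\begin{itemize}
\item (Regret) $\sum_{t\in I}\ip{G_t}{v_t}+\big\|\sum_{t\in I}G_t\big\|\le\nu$.
\item (Noise) $\big|\sum_{t\in I}\ip{\theta_t}{v_t}\big|\le\nu$ and $\big\|\sum_{t\in I}\theta_t\big\|\le\nu$.
\end{itemize}
Put $Z=-\sum_{t=1}^m\ip{G_t}{v_t}$. Then:
\begin{enumerate}
\item[(i)] $\phi(y_{t'})\le\phi(y_t)+2\nu r$ for all $0\le t\le t'\le m$.
\item[(ii)] If $Z\ge8\nu$, then $\phi(y_m)\le\phi(y_0)-7\nu r$.
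\item[(iii)] If $Z<8\nu$, then $\phi(y_m)\le\phi(x)+\frac{16\nu}{m}\big(\|y_m-x\|+mr\big)$ for all $x\in\R^d$.
\end{enumerate}
\end{lemma}

\subsection{Highlight of Contributions}

To our knowledge, Theorem \ref{thm:main} is the first guarantee under which every iterate of a stochastic method adapts to arbitrary unknown growth of a convex objective. Its worst case, $h(k)=\sqrt{\log k\log\log k}$, already lies beyond the frontier \eqref{eq:frontier}. On every analytic convex objective it improves the bounds of \cite{feng,li} by a power of $\tau$. The method is dimension-free, uses one gradient per step, stores a constant number of vectors, and needs neither function values nor a horizon. Unlike the SGDM of \cite{feng}, it takes $\sigma$ and $\beta$ as inputs.

\textbf{Paper Organization.} Section \ref{sec:main} gives the algorithm and proves Theorems \ref{thm:main}--\ref{thm:log}. Section \ref{sec:linear} proves Theorem \ref{thm:linear}. Section \ref{sec:prior} reviews related work and the origins of our tools.

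\section{Main Results}\label{sec:main}

We write $\nabla f(x)$ for a fixed measurable choice of subgradient. The oracle returns $g(x_k,\xi_k)=\nabla f(x_k)+\theta_k$. Let $\F_k$ be the history after the $k$-th answer, so that $x_k$ is $\F_{k-1}$-measurable.

\begin{assumption}\label{as:f}
The function $f:\R^d\to\R$ is convex and has a minimizer. For constants $L,\sigma>0$ and all $x,y$, it satisfies $\|\nabla f(x)-\nabla f(y)\|\le L\|x-y\|+\sigma$.
\end{assumption}

\begin{assumption}\label{as:noise}
For all $k$, $\E[\theta_k\mid\F_{k-1}]=0$ and $\E[\exp(\|\theta_k\|^2/\sigma^2)\mid\F_{k-1}]\le e$.
\end{assumption}

The inequality in Assumption \ref{as:f} holds for every $L$-smooth function. It also holds, with any $L>0$, for every $\frac\sigma2$-Lipschitz function.

The algorithm runs in epochs $j=0,1,2,\dots$, with parameters
\begin{gather*}
s_j=2^{-j}\sigma,\qquad
\Lambda_j=\Big\lceil16+\log\frac{A(j+1)^3}{\beta}\Big\rceil,\qquad
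m_j=4^{j+9}\Lambda_j,\qquad B_j=640A(j+1),\\
\nu_j=4\sigma\sqrt{m_j\Lambda_j}=2^{j+11}\sigma\Lambda_j=\frac{m_js_j}{128},\qquad
\iota_j=2^{-Aj-1}\frac{\sigma^2}{L}.
\end{gather*}
Epoch $j$ looks for slopes larger than $s_j$. It consists of $B_j$ blocks of $m_j+1$ oracle calls each. We drop the index $j$ when the epoch is fixed.

Between blocks, the algorithm keeps a point $y$, a speed $r$ and a radius $R$. A block works on the convex function
\begin{align}\label{eq:phi}
\phi(x)=f(x)+\tfrac34s\,\big(\|x-x_0\|-R\big)_+ .
\end{align}
To \emph{query} $G_t$ at $y_t$ means to call the oracle at $y_t$, and to add $\frac34s\,(y_t-x_0)/\|y_t-x_0\|$ to the answer if $\|y_t-x_0\|>R$. Thus $G_t$ is a subgradient of $\phi$ at $y_t$ plus the oracle noise. Let $\Pi$ denote projection onto the unit ball. The sequence $x_1,x_2,\dots$ lists \emph{all} the points $y_t$ of Algorithm \ref{alg} in the order in which they are queried.

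\begin{algorithm}[t]
\caption{Momentum with a self-adjusting speed}\label{alg}
\begin{algorithmic}[1]
\STATE $y\gets x_0$, \ $R\gets0$
\FOR{$j=0,1,2,\dots$}
\STATE $(s,m,\nu)\gets(s_j,m_j,\nu_j)$, \ $r\gets\iota_j/(6\nu)$
\FOR{each of $B_j$ blocks}
\STATE $y_0\gets y$, \ $u_0\gets0$; \ query $G_0$ at $y_0$
\FOR{$t=1,\dots,m$}
\STATE $v_t\gets\Pi\big(u_{t-1}-\frac4\nu G_{t-1}\big)$, \ $y_t\gets y_{t-1}+rv_t$
\STATE query $G_t$ at $y_t$; \ $u_t\gets\Pi\big(u_{t-1}-\frac4\nu G_t\big)$
\ENDFOR
\STATE $y\gets y_m$, \ $Z\gets-\sum_{t=1}^m\ip{G_t}{v_t}$
\IF{$Z\ge8\nu$}
\STATE (\emph{success}) \ $r\gets\min\{2r,\sigma/L\}$
\ELSE
\STATE (\emph{failure}) \ $R\gets\max\{R,\|y-x_0\|-mr\}$, and then $r\gets r/2$
\ENDIF
\ENDFOR
\ENDFOR
\end{algorithmic}
\end{algorithm}

Note that $r\le\sigma/L$ at all times. Inside a block we write $\theta_0,\dots,\theta_m$ for the noise in $G_0,\dots,G_m$. We call the block \emph{good} if
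\begin{align}\label{eq:good}
\sum_{t=0}^m\|\theta_t\|^2\le3m\sigma^2,\qquad
\max_{t\le m}\Big\|\sum_{i=1}^t\theta_i\Big\|\le\frac\nu2,\qquad
\max_{t\le m}\Big|\sum_{i=1}^t\ip{\theta_i}{v_i}\Big|\le\frac\nu2 .
\end{align}
Our Lyapunov function, evaluated between blocks, is
\begin{align}\label{eq:energy}
\ene=f(y)-f^*+\tfrac34s\,\big(\|y-x_0\|-R\big)_++6\nu r .
\end{align}

\begin{lemma}\label{lem:energy}
Consider a good block that starts with speed $r$, radius $R\le2D$ and Lyapunov value $\ene$. Let $R^+$ and $\ene^+$ be the values after the block. Then:
\begin{enumerate}
\item[(a)] $f(y_t)-f^*\le\ene$ for $t=0,\dots,m$.
\item[(b)] $\ene^+\le\ene-\nu r$.
\item[(c)] $R^+\le2D$, and if the block is a failure, then $\ene^+\le\omega_f(s)+227\nu r$.
\end{enumerate}
\end{lemma}

Two consequences explain why the method adapts without making a bad query.
\begin{itemize}
\item \textbf{(P1)} The term $6\nu r$ exceeds any rise of $\phi$ that the current speed can cause. The speed doubles only after a descent large enough to pay for the increase in this term.
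\item \textbf{(P2)} At a failure, (b) and (c) give $\ene^+-\omega_f(s)\le227(\ene-\ene^+)$, that is,
\begin{align}\label{eq:contract}
\ene^+-\omega_f(s)\le\tfrac{227}{228}\big(\ene-\omega_f(s)\big).
\end{align}
So the excess of $\ene$ over $\omega_f(s)$ shrinks geometrically, although the algorithm knows neither quantity.
\end{itemize}

\subsection{A Pathwise Descent Analysis}

\begin{proof}[Proof of Lemma \ref{lem:key}]
Convexity gives $\phi(y_i)-\phi(y_{i-1})\le r\ip{p_i}{v_i}$. Summing and using the noise condition,
\begin{align*}
\phi(y_{t'})-\phi(y_t)\le r\Big(\sum_{t<i\le t'}\ip{G_i}{v_i}+\nu\Big).
\end{align*}
The regret condition now gives (i), and the choice $t=0$, $t'=m$ gives (ii).

Suppose $Z<8\nu$. For any $t$, adding the regret conditions for $\{1,\dots,t\}$ and $\{t+1,\dots,m\}$ gives $\|\sum_{i=1}^tG_i\|\le Z+2\nu\le10\nu$. Hence $P_t=\sum_{i=1}^tp_i$ satisfies $\|P_t\|\le11\nu$. By convexity and summation by parts, every $x$ satisfies
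\begin{align*}
\sum_{t=1}^m\big(\phi(y_t)-\phi(x)\big)
&\le\sum_{t=1}^m\ip{p_t}{y_t-x}
=\ip{P_m}{y_m-x}-\sum_{t=1}^{m-1}\ip{P_t}{y_{t+1}-y_t}\\
&\le11\nu\big(\|y_m-x\|+mr\big).
\end{align*}
By (i), the left side is at least $m(\phi(y_m)-\phi(x)-2\nu r)$. This proves (iii).
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:energy}]
\emph{Step 1: Lemma \ref{lem:key} applies to \eqref{eq:phi}.} The noise condition follows from \eqref{eq:good}. For the regret condition, let $\eta=4/\nu$ and $\|w\|\le1$. The variational inequalities of the two projections, and Young's inequality, give
\begin{align*}
2\eta\ip{G_t}{u_t-w}&\le\|u_{t-1}-w\|^2-\|u_t-w\|^2-\|u_t-u_{t-1}\|^2,\\
2\eta\ip{G_{t-1}}{v_t-u_t}&\le\|u_t-u_{t-1}\|^2-\|v_t-u_t\|^2,\\
2\eta\ip{G_t-G_{t-1}}{v_t-u_t}&\le\eta^2\|G_t-G_{t-1}\|^2+\|v_t-u_t\|^2 .
\end{align*}
Adding these and summing over an interval $I$,
\begin{align}\label{eq:regret}
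\sum_{t\in I}\ip{G_t}{v_t-w}\le\frac2\eta+\frac\eta2V,
\qquad V=\sum_{t=1}^m\|G_t-G_{t-1}\|^2 .
\end{align}
Since $Lr\le\sigma$ and $s\le\sigma$, Assumption \ref{as:f} gives $\|G_t-G_{t-1}\|\le4\sigma+\|\theta_t\|+\|\theta_{t-1}\|$. By \eqref{eq:good} and $\Lambda\ge16$,
\begin{align*}
\sqrt V\le(4+2\sqrt3)\,\sigma\sqrt m\le8\sigma\sqrt m\le\nu/2 .
\end{align*}
So the right side of \eqref{eq:regret} is at most $\nu$. Maximizing over $w$ gives the regret condition.

\emph{Step 2: parts (a) and (b).} By Lemma \ref{lem:key}(i), $f(y_t)\le\phi(y_t)\le\phi(y_0)+2\nu r\le f^*+\ene$, which is (a). In a success, $\phi$ falls by at least $7\nu r$, the radius is unchanged, and the last term of \eqref{eq:energy} rises by at most $6\nu r$. In a failure, $\phi$ rises by at most $2\nu r$, enlarging the radius cannot increase the penalty, and the last term falls by $3\nu r$. Both cases give (b).

\emph{Step 3: part (c).} We may assume that the block is a failure. Since $16\nu/m=s/8$, Lemma \ref{lem:key}(iii) reads
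\begin{align}\label{eq:cert}
\phi(y_m)\le\phi(x)+\tfrac s8\big(\|y_m-x\|+mr\big)\qquad\text{for all }x .
\end{align}
Let $z$ minimize the coercive function $\phi+\frac s4\|\cdot-y_m\|$. Then $\phi(z)+\frac s4\|z-y_m\|\le\phi(y_m)$. Together with \eqref{eq:cert} at $x=z$, this gives
\begin{align}\label{eq:near}
\|z-y_m\|\le mr,\qquad\phi(y_m)\le\phi(z)+\tfrac14smr .
\end{align}
By optimality of $z$, there are $p\in\partial f(z)$, a subgradient $\zeta$ of $(\|\cdot-x_0\|-R)_+$ at $z$, and a vector $\zeta'$ with $\|\zeta'\|\le1$, such that $p=-\frac34s\zeta-\frac14s\zeta'$. In particular, $\|p\|\le s$.

We claim that $\|z-x_0\|\le2D$. This is clear if $\|z-x_0\|\le R$. Otherwise $\zeta=(z-x_0)/\|z-x_0\|$. Let $x^*$ be the minimizer of $f$ nearest to $x_0$. Then
\begin{align*}
0\le\ip{p}{z-x^*}\le-\tfrac34s\big(\|z-x_0\|-D\big)+\tfrac14s\big(\|z-x_0\|+D\big),
\end{align*}
which proves the claim.

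The claim and \eqref{eq:near} give $\|y_m-x_0\|-mr\le2D$, so $R^+\le2D$. The claim also shows that $z$ is feasible in \eqref{eq:modulus}, so $f(z)-f^*\le\omega_f(s)$. The penalty is $\frac34s$-Lipschitz, and hence \eqref{eq:near} gives $f(y_m)\le f(z)+smr$. Finally, $(\|y_m-x_0\|-R^+)_+\le mr$ by the definition of $R^+$. Using $sm=128\nu$, we conclude that
\begin{equation*}
\ene^+\le\omega_f(s)+smr+\tfrac34smr+3\nu r=\omega_f(s)+227\nu r.\qedhere
\end{equation*}
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
The blocks occupy deterministic time intervals, and $v_t$ is determined before $\theta_t$ is drawn. Apply Lemma \ref{lem:conc} to $(\theta_t)$ and to $(\ip{\theta_t}{v_t})$. Since $m+1+\Lambda\le3m$ and $\nu/2=2\sigma\sqrt{m\Lambda}$, a block of epoch $j$ violates \eqref{eq:good} with probability at most $5e^{-\Lambda_j}$. Moreover,
\begin{align*}
\sum_{j\ge0}5B_je^{-\Lambda_j}\le3200\,e^{-16}\beta\sum_{j\ge0}(j+1)^{-2}\le\beta .
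\end{align*}
We assume from now on that every block is good. The rest of the proof is deterministic.

\emph{A bound for all times.} By induction, Lemma \ref{lem:energy} applies to every block, so $\ene$ decreases within each epoch. Initially $\ene=f(x_0)-f^*+\iota_0$. When epoch $j\ge1$ begins, $s$ is halved and the last term of \eqref{eq:energy} is replaced by $\iota_j$. This raises $\ene$ by at most $\iota_j$. Since $\sum_j\iota_j\le\sigma^2/L$,
\begin{align}\label{eq:global}
\ene\le\kappa\sigma^2/L\qquad\text{at all times.}
\end{align}

\emph{Progress in one epoch.} Suppose that $2^j\ge\kappa$, and let epoch $j$ have $N_+$ successes and $N_-$ failures. By \eqref{eq:global}, every speed in this epoch, including the one set after its last block, satisfies $6\nu_jr\le2^j\sigma^2/L$. Since $\nu_j\ge2^j\sigma$, we have $2r\le\sigma/L$, so each success exactly doubles $r$. The bound on the final speed therefore reads $\iota_j2^{N_+-N_-}\le2^j\sigma^2/L$, and hence
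\begin{align*}
N_+-N_-\le(A+1)j+1\le2A(j+1).
\end{align*}
As $N_++N_-=640A(j+1)$, we get $N_-\ge319A(j+1)$. Now use \eqref{eq:contract} and $319/228>2\log2$. At the end of the epoch,
\begin{align*}
\ene-\omega_f(s_j)\le e^{-N_-/228}\,\frac{2^j\sigma^2}{L}
\le2^{\,j-2A(j+1)}\frac{\sigma^2}{L}\le\iota_j .
\end{align*}
By Lemma \ref{lem:energy}(a), every point $x_k$ queried in epoch $j+1$ then satisfies
\begin{align}\label{eq:epoch}
f(x_k)-f^*\le\omega_f(s_j)+\iota_j+\iota_{j+1}\le\omega_f(2^{-j}\sigma)+2^{-Aj}\sigma^2/L .
\end{align}

\emph{From epochs to iterations.} Let iteration $k$ lie in epoch $J$. Then $k\ge4^J$, so $J+1\le\log(ek)$. This gives $B_J\le640A\log(ek)$ and $\Lambda_J\le28\log(A\log(ek)/\beta)$. Also,
\begin{align*}
k\le\sum_{j\le J}B_j(m_j+1)\le3B_J\Lambda_J4^{J+9}.
\end{align*}
Thus $2^{-(J-1)}\le\varepsilon_k$ if we take $C^2=3\cdot4^{10}\cdot640\cdot28$.

If $\kappa\varepsilon_k\le1$, then $2^{J-1}\ge\kappa\ge1$, and \eqref{eq:epoch} with $j=J-1$ gives $f(x_k)-f^*\le\omega_f(\sigma\varepsilon_k)+\varepsilon_k^A\sigma^2/L$. If $\kappa\varepsilon_k>1$, then \eqref{eq:global} and Lemma \ref{lem:energy}(a) give $f(x_k)-f^*\le\kappa\sigma^2/L$. In both cases the bound in \eqref{eq:main} holds.
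\end{proof}

\begin{proof}[Proof of Proposition \ref{prop}]
If $x$ is feasible in \eqref{eq:modulus}, convexity gives $f(x)-f^*\le s\dist(x,X^*)\le3Ds$. This is (i). Under the growth condition, it also gives $\mu\dist(x,X^*)^q\le s\dist(x,X^*)$, and (ii) follows.

For (iii), the {\L}ojasiewicz inequality \cite{bierstone} states that a real-analytic or continuous semialgebraic function dominates in absolute value, on any compact set, a positive multiple of some power of the distance to its zero set. Applied to $f-f^*$, it shows that (ii) holds for some $q\ge2$ and $\mu>0$.

For (iv), let $s\le\|\nabla f(x_0)\|$. The segment from $x_0$ to its nearest minimizer contains a point with gradient norm $s$. Smoothness gives $f-f^*\ge\|\nabla f\|^2/(2L)$, so $\omega_f(s)\ge s^2/(2L)$. The second term in \eqref{eq:main} is $O(\varepsilon_k^3)$, and hence of lower order.
\end{proof}

\begin{remark}
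Theorem \ref{thm:main} also controls the distance to $X^*$. Let $\delta_f(s)$ be the supremum of $\dist(x,X^*)$ over all $x$ with $\dist(0,\partial f(x))\le s$. Then $\omega_f(s)\le s\,\delta_f(s)$. Minimizing $f+s\|\cdot-x\|$ shows that $\dist(x,X^*)\le\delta_f(s)+(f(x)-f^*)/s$ for every $x$. On the event in \eqref{eq:main}, we therefore have $\dist(x_k,X^*)\le2\delta_f(\sigma\varepsilon_k)+O(\varepsilon_k^{A-1})$ for all $k$.
\end{remark}

\subsection{Lower Bounds for Arbitrary Methods}

Gaussian noise of variance $\sigma^2/4$ along a fixed unit vector satisfies Assumption \ref{as:noise}, because $\E e^{\xi^2/4}=\sqrt2$ for $\xi\sim\mathcal N(0,1)$. We write $\kl(\cdot,\cdot)$ for the relative entropy between two Bernoulli laws.

\begin{proof}[Proof of Theorem \ref{thm:instance}]
Let $s=\sigma/(4\sqrt k)$ and $\omega=\omega_f(s)$. We may assume $\omega>0$. Let $z$ attain the maximum in \eqref{eq:modulus}, and put $p=\nabla f(z)\ne0$ and $\hat p=p/\|p\|$. Define a convex function $\psi$ on $\R$ by
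\begin{align*}
\psi(0)=0,\qquad\psi'(t)=\min\big\{2\|p\|,\ (\|p\|+2Lt)_+\big\},
\end{align*}
and let $\tilde f(x)=f(x)+\psi(\ip{\hat p}{z-x})$. Then $\tilde f$ is convex and $3L$-smooth. Also $\nabla\tilde f(z)=0$, so $\min\tilde f=f(z)$.

We have $\psi(t)\ge2\|p\|t-\|p\|^2/(4L)$ for all $t$, and $\|p\|^2\le2L\omega$ by smoothness. Hence every $x$ satisfies
\begin{align*}
f(x)+\tilde f(x)\ge2\big(f(x)+\ip{p}{z-x}\big)-\frac\omega2\ge2f(z)-\frac\omega2 .
\end{align*}
Equivalently, $(f(x)-f^*)+(\tilde f(x)-\min\tilde f)\ge\omega/2$. So no point has error below $\omega/4$ for both objectives.

Let the noise be Gaussian along $\hat p$ with variance $\sigma^2/4$. At every point, the two gradients differ by a multiple of $\hat p$ of norm at most $2s$. By Lemma \ref{lem:kl}, the relative entropy between the two probabilities of any event about $\hat x$ is at most $8ks^2/\sigma^2=1/2$. By Pinsker's inequality, these probabilities differ by at most $1/2$. The probabilities of an error of at least $\omega/4$ under $f$ and under $\tilde f$ therefore sum to at least $1/2$.
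\end{proof}

The next proof uses the stopping time requirement. A method that does not know $D$ must pass through the distances $1,2,4,\dots$ in order, and at each one it must check that it is not overshooting. Let $H_s$ be the Huber function, equal to $x^2/2$ for $|x|\le s$ and to $s|x|-s^2/2$ otherwise. It is convex and $1$-smooth, and $H_s(x)\ge s|x|-s^2/2$ everywhere.

\begin{proof}[Proof of Theorem \ref{thm:log}]
After translating and rescaling, $x_0=0$ and $L=\sigma=1$. We may assume $h\le n^{1/4}/8$. Put
\begin{align*}
s=\frac{8h}{\sqrt n}\le n^{-1/4}\le\frac12,\qquad
M=\Big\lfloor\frac14\log_2n\Big\rfloor,\qquad
f_i(x)=H_s(x-2^i)\quad(0\le i\le M).
\end{align*}
Each $f_i$ has $D=2^i$ and $f_i(0)\le s2^M\le1$, so \eqref{eq:weak} applies to it. Let $\Pr_i$ be the law of the run on $f_i$. With $\Pr_i$-probability at least $1-\beta$,
\begin{align}\label{eq:window}
|x_k-2^i|\le\frac s2+\frac{2^{i+1}h}{s\sqrt k}\le2^{i-1}\sqrt{n/k}
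\qquad\text{for all }k\le n .
\end{align}

Fix $i\le M-3$, and let $T_i$ be the first $k$ with $x_k>2^{i+1}\sqrt{n/k}$. By \eqref{eq:window}, $\Pr_i(T_i\le n)\le\beta$. Under $\Pr_M$, the event \eqref{eq:window} forces $x_n\ge2^{M-1}>2^{i+1}$, so $\Pr_M(T_i\le n)\ge1-\beta$.

The derivatives of $f_i$ and $f_M$ agree on $(-\infty,2^{i-1}]$ and differ by at most $2s$ elsewhere. Lemma \ref{lem:kl} with $T=\min\{T_i,n\}$ gives
\begin{align}\label{eq:each}
\frac12\log\frac1\beta\le\kl(1-\beta,\beta)
\le8s^2\,\E_M\sum_{k=1}^n\mathbf 1\Big\{2^{i-1}<x_k\le2^{i+1}\sqrt{n/k}\Big\}.
\end{align}
For fixed $k$, the indicator is nonzero for at most $3+\frac12\log_2(n/k)$ values of $i$. These counts add up to at most $4n$, because $\sum_{k\le n}\log(n/k)\le n$. Summing \eqref{eq:each} over $i=0,\dots,M-3$ yields
\begin{align*}
\frac{M-2}{2}\log\frac1\beta\le32ns^2=2048h^2 .
\end{align*}
For $n\ge2^{24}$ we have $M-2\ge\frac18\log n$, and the theorem follows.
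\end{proof}

\section{Stopping time convergence rate of methods with predetermined schedules}\label{sec:linear}

We now show that no retuning of the existing methods gives Theorem \ref{thm:main}. A linear method that responds to a small slope responds equally to noise of the same size. It therefore wanders where the objective is flat, and runs into a wall before it can detect it.

\begin{proof}[Proof of Theorem \ref{thm:linear}]
Take $x_0=0$. It suffices to treat $b<1$: if the hypotheses held with $b\ge1$, the conclusion for every smaller $b$ would force $a\le0$. Put $S_k=\sum_{t<k}w_{k,t}$. The constants $K_1,K_2$ below depend only on $K$ and $b$.

\emph{Step 1: the weights must be large.} Let $s=5Kk^{-a}$, with $k$ so large that $s\le\frac12$. Run the method without noise on $f(x)=H_s(x-1)$, whose derivative is $-s$ on $(-\infty,\frac12]$. If $sS_l\le\frac12$ for all $l\le k$, then induction gives $x_l=sS_l\le\frac12$ for these $l$. In that case $f(x_k)-f^*\ge s/4>Kk^{-a}$, a contradiction. Hence
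\begin{align}\label{eq:large}
\max_{l\le k}S_l\ge\frac{k^a}{10K}\qquad\text{for all large }k .
\end{align}

\emph{Step 2: late weights must be small.} Fix $1\le n<N$, and put
\begin{align*}
\gamma=\Big(\sum_{n\le t<N}w_{N,t}^2\Big)^{1/2},\qquad\rho_k=\sqrt{2K}\,k^{-b/2}.
\end{align*}
We claim that
\begin{align}\label{eq:small}
\gamma\le K_1n^{1-3b/2}.
\end{align}
This is clear if $\gamma\le4\rho_N$, because $b<1$. So assume $\gamma>4\rho_N$.

Let the noise be zero before time $n$, and i.i.d.\ $\mathcal N(0,1)$ from time $n$ on. Let $\Pr$ be the law of the run on the zero function. For $c\in[0,\gamma/4]$, let $\Pr_c$ be the law of the run on $f_c(x)=\frac12(x-c)_+^2$, and let $T_c$ be the first $k$ with $x_k>c+\rho_k$.

The function $f_c$ has $D=0$ and satisfies the growth condition, so $\Pr_c(T_c\le N)\le0.1$. Under $\Pr$ we have $x_N\sim\mathcal N(0,\gamma^2)$, so $\Pr(T_c\le N)\ge\Pr(x_N>\gamma/2)\ge0.3$. Before time $n$, both runs stay at $0$ and receive the answer $0$. Applying Lemma \ref{lem:kl} from time $n$ on, with $T=\min\{T_c,N\}$, gives
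\begin{align*}
0.15\le\kl(0.3,0.1)\le\frac12\,\E\sum_{k=n}^N(x_k-c)^2\,\mathbf 1\{0<x_k-c\le\rho_k\}.
\end{align*}
Integrate this over $c\in[0,\gamma/4]$. Whatever the value of $x_k$, the $k$-th summand integrates to at most $\rho_k^3/3$. Hence $0.15\,\gamma/4\le\frac16\sum_{k\ge n}\rho_k^3$. This proves \eqref{eq:small}, because $3b/2>1$.

\emph{Step 3: comparison.} Split $S_N$ into the dyadic ranges $n\le t<2n$, for $n=1,2,4,\dots$. The Cauchy--Schwarz inequality and \eqref{eq:small} give
\begin{align*}
|S_N|\le\sum_{n=2^i<N}\sqrt n\cdot K_1n^{1-3b/2}\le K_2N^{3(1-b)/2}.
\end{align*}
Comparing with \eqref{eq:large}, we obtain $a\le\frac32(1-b)$.
\end{proof}

\section{Prior Arts}\label{sec:prior}

The stopping time problem in the form used here comes from \cite{feng}, and sharp rates over function classes appear in \cite{chen,pham,li}. Related limitations of the last iterate are proved in \cite{kornowski} for nonsmooth objectives and in \cite{peng} for heavy-tailed noise. The works \cite{aolaritei,bonnerjee} construct observable error envelopes for a given algorithm under given structural assumptions. Our envelope is not observable, since it depends on the unknown $f$.

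Adaptation has a logarithmic cost, so tuned methods remain slightly better on their own classes. This is the case for SGD with known $\mu$ \cite{chen}. Likewise, if $D$ is known, one can combine projection, the anytime online-to-batch conversion \cite{cutkosky19} and a time-uniform martingale bound \cite{howard} to obtain the worst-case rate $\sqrt{\log\log\tau/\tau}$.

The closest work on individual functions is \cite{zhu}. It introduced local minimax complexity for stochastic convex optimization, and attained it up to logarithms in dimension one by a binary search with a fixed budget. Theorem \ref{thm:instance} follows its two-point approach. Restart schemes adapt to unknown uniform convexity or growth \cite{juditsky,xu,carmon22}, with guarantees for the point returned by a stage. In dimension one, the adaptive stochastic approximation of \cite{lai} makes the iterates themselves asymptotically efficient when the curvature at the minimizer is positive. What Theorem \ref{thm:main} adds is a bound for every query, under arbitrary growth and in any dimension.

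Several parts of Algorithm \ref{alg} have precedents. Letting an online learner choose the increments is the online-to-non-convex conversion of \cite{cutkosky23}. The learner and the bound \eqref{eq:regret} are those of optimistic gradient descent \cite{chiang,rakhlin}. Inner-product tests for the step size go back to \cite{kesten}. Doubling or halving a radius, analyzed through the objective plus a function of that radius, is standard for stochastic trust-region methods \cite{blanchet}. A running lower estimate of $D$ appears in \cite{defazio}. The point $z$ in Lemma \ref{lem:energy} comes from Ekeland's variational principle \cite{ekeland}.

Logarithmic costs of not knowing $D$ are known for regret \cite{streeter} and for expected error \cite{carmon24}. For bounded stochastic gradients and a point selected after the run, however, the cost at fixed confidence is only doubly logarithmic \cite{carmon22,carmon24}. Theorem \ref{thm:log} shows that at stopping times the logarithm is needed even at fixed confidence, and that it multiplies $\log(1/\beta)$. Finally, averaging an overshoot constraint over translated objectives, as in Section \ref{sec:linear}, is also the idea behind the progress budget of \cite{peng}.

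\section{Conclusion}

Each smooth convex function has its own stopping time rate $\omega_f(\sigma/\sqrt\tau)$. One momentum method attains all these rates, up to a logarithmic factor in the iteration count that is nearly optimal. No method with a predetermined schedule can do so.

Our optimality statements are with respect to the worst noise of level $\sigma$, and adapting to the noise covariance remains open. So do the factor $\sqrt{\log\log\tau}$ between Theorems \ref{thm:main} and \ref{thm:log}, and the best dependence on $\kappa$. Our bound takes effect after about $\kappa^2$ iterations, up to logarithms and a large numerical constant that we have not tried to reduce.

\appendix
\section{Auxiliary lemmas}

Both lemmas below are standard.

\begin{lemma}\label{lem:conc}
Let $\theta_0,\dots,\theta_m$ be adapted random vectors in a Euclidean space that satisfy Assumption \ref{as:noise}, and let $0<\Lambda\le m$. Then
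\begin{align*}
\Pr\Big(\sum_{t=0}^m\|\theta_t\|^2>(m+1+\Lambda)\sigma^2\Big)\le e^{-\Lambda},\qquad
\Pr\Big(\max_{t\le m}\Big\|\sum_{i=1}^t\theta_i\Big\|>2\sigma\sqrt{m\Lambda}\Big)\le2e^{-\Lambda}.
\end{align*}
\end{lemma}

\begin{proof}
Successive conditioning gives $\E\exp(\sum_t\|\theta_t\|^2/\sigma^2)\le e^{m+1}$, so the first bound follows from Markov's inequality.

For the second we use \cite[Theorem 3.1]{pinelis}. It states that if martingale differences in a Hilbert space satisfy $\E[e^{\lambda\|\theta_t\|}-\lambda\|\theta_t\|\mid\F_{t-1}]\le c_t$ for constants $\lambda>0$ and $c_t$, then
\begin{align*}
\Pr\Big(\max_{t\le m}\Big\|\sum_{i=1}^t\theta_i\Big\|\ge x\Big)\le2e^{-\lambda x}\prod_{t=1}^mc_t
\qquad\text{for all }x\ge0 .
\end{align*}
Take $\lambda=\sqrt{\Lambda/m}/\sigma\le1/\sigma$. The inequality $e^u-u\le e^{u^2}$ and Jensen's inequality allow $c_t=e^{\lambda^2\sigma^2}=e^{\Lambda/m}$. Now set $x=2\sigma\sqrt{m\Lambda}$.
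\end{proof}

\begin{lemma}\label{lem:kl}
Run a possibly randomized method on differentiable objectives $f$ and $\tilde f$, with laws $\Pr$ and $\tilde\Pr$. Let the noise be i.i.d.\ Gaussian with variance $\varsigma^2$ along a fixed unit vector, and let $\nabla f-\nabla\tilde f$ be everywhere parallel to that vector. If $T$ is a bounded stopping time of $(x_k)$ and the event $E$ is determined by $x_1,\dots,x_T$, then
\begin{align*}
\kl\big(\Pr(E),\tilde\Pr(E)\big)\le\frac1{2\varsigma^2}\,\E\sum_{k<T}\|\nabla f(x_k)-\nabla\tilde f(x_k)\|^2 .
\end{align*}
\end{lemma}

\begin{proof}
Consider the transcript made of the internal random seed and the answers received at times $k<T$. It determines $E$. Both $x_k$ and the event $\{k<T\}$ are determined before the $k$-th answer. Given the past, the two laws of that answer are Gaussians on a common line, with relative entropy $\|\nabla f(x_k)-\nabla\tilde f(x_k)\|^2/(2\varsigma^2)$. By the chain rule, the right side above is the relative entropy between the two laws of the transcript. The data processing inequality completes the proof.
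\end{proof}

\end{document}
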